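# Identifying the Generalized Condorcet Winner at Every Confidence Level: Gap Entropy and the Cost of Padding

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multi-dueling bandits, a learner repeatedly chooses a set of arms and observes a winner. A generalized Condorcet winner (GCW) is the most likely winner of every set containing it. For query sets of size up to $k$, we determine the sample complexity of finding the GCW up to universal constants, for every profile of winning ratios, every $k$ and every error probability below $0.1$. The Plackett–Luce model is the hardest model with a given profile. One algorithm, which assumes only that a strict GCW exists, attains this complexity up to the iterated-logarithm term that two arms already require. This extends the recent gap-entropy theorem from numerical rewards to feedback without utilities or transitivity, and it is new even for dueling bandits. For sets of size exactly $k$, we determine the complexity up to logarithmic factors. It contains a new term, the cost of searching for weak arms with which to fill the queries.

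## 1 Introduction

Best-arm identification asks for the best of $m$ arms, with error probability at most $\gamma$, from as few observations as possible. For Gaussian rewards, its complexity is now known on every instance [2, 15]. It is of order $H(\ln(1/\gamma)+\mathrm{Ent})$, where $H$ sums the inverse squared gaps and the gap entropy $\mathrm{Ent}$ measures how that sum is spread over scales. The algorithms rely on one numerical scale shared by all arms, so that a nearly best arm can stand in for the best one.

Winner feedback need not have such a scale. An arm that almost ties with the GCW may behave arbitrarily against all other arms. Haddenhorst, Bengs and Hüllermeier [8] initiated the study of GCW identification. They compared its worst-case cost with and without a Plackett–Luce (PL) assumption, and proposed query sets of size up to $k$ as a further problem. Behind their comparison lies a sharper question: what does identification cost on a given instance, and how much of that cost is due to the missing parametric assumption?

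We answer this question in terms of the ratios between each arm's winning probability and that of the GCW. Our algorithms are correct without parametric assumptions, while our lower bounds hold on each individual PL instance. For sets of size up to $k$, assuming the PL model saves at most a constant factor and an additive $O((m/k)\ln(1/\gamma))$ queries.

Section 2 reviews earlier work, and Section 3 defines the problem and summarizes the results. Section 4 treats comparisons of two arms. Sections 5 and 6 give the lower and upper bounds, and Section 7 illustrates them. Proofs are in the appendices.

## 2 Related Work

The GCW was introduced for regret minimization by Agarwal et al. [1]. The identification bounds in [8] use the smallest gap within each queried set. Under the PL assumption, Chen, Li and Mao [4] obtain instance-wise bounds that are tight up to polylogarithmic factors. Saha and Gopalan [14] give further bounds, including the term $H\ln(1/\gamma)$ of our lower bound.

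For $k=2$, Maiti et al. [11] identify a Condorcet winner with $O(H_0\ln(m)\ln(m\ln(H_0)/\gamma))$ duels, where $H_0$ sums its inverse squared gaps. Saad et al. [13] also exploit large gaps between suboptimal arms, again up to logarithmic factors. Theorem 6.1 gives the optimal dependence on the winner's gaps.

Gap entropy was proposed by Chen and Li [3] and studied by Chen, Li and Qiao [5]. The resulting conjectures were proved by Aronow, Kallus and Lopatto [2] and by Yao, Zhao and Zhou [15]. We use the lower bound of [2] as a black box.

Our upper bounds borrow three ideas:

- separating search from verification [9];
- choosing error levels in proportion to sampling costs [5];
- selecting an opponent by its performance against a fixed fraction of the arms, as in [11].

The new step in Theorem 6.1 is a depth-first verification that carries over between budgets. Only two surviving arms at a time pay for repeated testing.

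## 3 The GCW Identification Problem

### 3.1 The Ratio Profile of a GCW

Fix $2\le k\le m$ and $\gamma\in(0,0.1)$. In the **flexible** variant, every $S\subseteq[m]$ with $2\le|S|\le k$ may be queried. In the **rigid** variant, which is that of [8], only sets of size $k$ may be queried. The variants coincide for $k=2$.

A model $\mathbf P$ assigns a distribution $\mathbf P(\cdot|S)$ on $S$ to each allowed set, and a query returns an independent sample from it. An arm is a *strict GCW* if it is the unique mode of every allowed set containing it. In the analysis we call this arm $1$. The **ratio profile** of $\mathbf P$ is
$$\theta_j=\max_{S\ni 1,j}\frac{\mathbf P(j|S)}{\mathbf P(1|S)},\qquad 1=\theta_1>\theta_2\ge\dots\ge\theta_m .$$
The algorithms do not know this indexing. Sets without arm $1$ are unconstrained.

Write $\Delta_j=1-\theta_j$, $\Delta=\Delta_2$ and $\theta(S)=\sum_{j\in S}\theta_j$. Then
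$$\mathbf P(1|S)\ge 1/\theta(S)\qquad\text{whenever }1\in S. \tag{1}$$
For positive $\theta$, the model $\mathrm{PL}(\theta)$, given by $\mathbf P(j|S)=\theta_j/\theta(S)$, has profile $\theta$.

The *level* $r_j\ge0$ of an arm $j\ge2$ is the integer with $2^{-r_j-1}<\Delta_j\le2^{-r_j}$. Put
$$H_r=\sum_{j:\,r_j=r}\frac{\theta_j}{\Delta_j^2},\qquad H=\sum_rH_r,\qquad \mathrm{Ent}=\sum_{r:\,H_r>0}\frac{H_r}{H}\ln\frac H{H_r},$$
and define
$$\mathcal C(\theta)=\Big(\frac mk+H\Big)\ln\frac1\gamma+H\cdot\mathrm{Ent}.$$

For the rigid variant, let $F(x)=|\{j:\theta_j\le x\}|/m$ and
$$W(\ell)=1+\int_0^1\big(k-(k+\ell)F(x)\big)_+dx,$$
$$\mathrm{Pad}(\theta)=\min_{\ell\in\{0,\dots,m-k\}}\Big\{\ell+\frac{W(\ell)}{\Delta^2}\ln\frac1\gamma\Big\}.$$
Roughly, $W(\ell)-1$ is the total ratio of the $k$ weakest among $k+\ell$ random arms. Thus $\mathrm{Pad}$ balances inspecting $\ell$ extra arms against wasting queries on wins of filler arms.

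### 3.2 Problem Formulation

**Definition 3.1.** An algorithm is a *solution* if, on every model with a strict GCW, it stops almost surely and returns that arm with probability at least $1-\gamma$. It is a *PL-solution* if this holds on all PL models with a strict GCW.

We write $T$ for the number of queries. We write $\bar T(\theta)$ for its expectation on $\mathrm{PL}(\theta)$, averaged over all relabelings of the arms. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

### 3.3 Overview of Results

| Variant | Lower bound on each $\mathrm{PL}(\theta)$ | Upper bound on every model with profile $\theta$ | Theorems |
|---|---|---|---|
| flexible, level $r_2$ known | $\mathcal C$ | $\mathcal C$ | 5.1, 6.1 |
| flexible, nothing known | $\mathcal C$ | $\mathcal C+\Delta^{-2}\ln\ln(e^e/\Delta)$ | 5.1, 6.1 |
| rigid, nothing known | $\mathcal D:=\mathcal C+\mathrm{Pad}$ | $\mathcal D\ln^6(m\mathcal D)$ | 5.2, 6.3 |

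All bounds concern expected sample complexities and hold up to universal constants.

## 4 Comparing Two Arms

### 4.1 Lower Bounds

For $m=k=2$, every solution satisfies
$$\limsup_{\Delta\to0}\frac{\mathbb E[T]}{\Delta^{-2}\ln\ln(1/\Delta)}>0;$$
see [7] and [8, Prop. 4.2]. The additive term in the second row of the table therefore cannot be removed.

### 4.2 Upper Bounds and Further Prerequisites

For each unordered pair $\{i,j\}$, fix a smallest allowed set $S$ containing it. A **duel** of $i$ against $j$ queries $S$ until one of the two wins, but at most $|S|$ times. Its outcome is $+1$ if $i$ wins, $-1$ if $j$ wins, and a fair random sign otherwise. Let $\mu(i,j)$ be the mean outcome. A duel costs one query in the flexible variant and at most $k$ in the rigid one.

A duel involving arm $1$ is decided with probability at least $1-1/e$. Hence
$$-\mu(j,1)=\mu(1,j)\ge(1-1/e)\frac{1-\theta_j}{1+\theta_j}\ge 2^{-r_j-3}. \tag{2}$$

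The procedure $\mathrm{Test}(i,j,r,\delta)$ performs $\lceil512\cdot4^r\ln(1/\delta)\rceil$ duels. It declares that $i$ *beats* $j$ if their average is at least $2^{-r-4}$. Hoeffding's inequality gives the following.

**Lemma 4.1.** *The probability that $i$ beats $j$ is*

- *at most $\delta$ if $\mu(i,j)\le0$;*
- *at most $\delta^{1/4}$ if $\mu(i,j)\le2^{-r-5}$;*
- *at least $1-\delta$ if $\mu(i,j)\ge2^{-r-3}$.*

We also use median elimination [6]. Given $n$ arms with i.i.d. rewards in $[0,1]$, it makes $O(n)$ pulls. With probability at least $0.99$, it returns an arm whose mean is within $0.05$ of the largest.

## 5 Lower Bounds on the GCW Identification Problem

**Theorem 5.1.** *In either variant and for every positive profile $\theta$, every solution satisfies $\bar T(\theta)\gtrsim\mathcal C(\theta)$. Every PL-solution satisfies*
$$\bar T(\theta)+\frac mk\ln\frac1\gamma\gtrsim\mathcal C(\theta).$$

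In the rigid variant, the two best arms must be separated while $k-2$ other arms compete for the wins. Finding harmless fillers has a cost of its own, even if the profile is known.

**Theorem 5.2.** *In the rigid variant, both statements of Theorem 5.1 hold with $\mathcal C(\theta)+\mathrm{Pad}(\theta)$ in place of $\mathcal C(\theta)$.*

## 6 Upper Bounds on the GCW Identification Problem

### 6.1 Query Sets of Size up to $k$

Let $K$ be a sufficiently large universal constant. For a budget $B$, write $M=KB$ and
$$z(c)=c\ln(e+M/c),\qquad z(0)=0.$$
The first procedure proposes a candidate. It only has to succeed with constant probability.

**Algorithm 1: Search$(B)$**

1. Query $B$ independent uniformly random $k$-sets. Let $A$ be the set of winners.
2. While $|A|>1$, run a *stage*: make the following *attempt* for $r=0,1,\dots$ until one succeeds.
   - Put $c=|A|4^r$ and charge $z(c)$. If the total charge in this call exceeds $M$, abort and return any arm.
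   - Choose a pivot $p\in A$ by median elimination. A pull of $i$ draws $j$ uniformly from $A\setminus\{i\}$ and runs $\mathrm{Test}(i,j,r,10^{-8})$. Its reward is the indicator that $i$ beats $j$.
   - Run $\mathrm{Test}(p,j,r+2,c/(1000M))$ for all $j\in A\setminus\{p\}$. If $p$ beats at least half of them, the attempt succeeds and the beaten arms leave $A$.
3. Return the remaining arm.

The main algorithm uses the candidate to discard arms permanently. It takes an integer $g\ge0$, with default value $0$.

**Algorithm 2: Search, screen and sweep**

Initially all arms are active and all counters $a_j$ are zero. Put $L=\lceil6\ln(2/\gamma)\rceil$. Partition the arms into blocks of size $k-1$, the last possibly smaller. As soon as at most one arm is active, stop and return it (any arm if none is left).

In round $t=1,2,\dots$, put $B=2^t4^g$ and do the following.

1. **Search.** Let the champion be $i=\mathrm{Search}(B)$.
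2. **Screen.** Spend up to $B$ queries on the unfinished blocks, one after another, keeping all counts from earlier rounds.
   - Each query consists of the block and $i$, completed to a $k$-set in a fixed way.
   - Count the block's queries won by the champion of the moment, and count the wins $w_j$ of each of its arms.
   - When the first count reaches $L$, finish the block and deactivate its arms with $w_j\le L/4$.
3. **Sweep.** If all blocks are finished, set $u_r=0$ for all $r$. Go through the active arms $j\ne i$ in order of their labels. For each, increase $a_j$ by one and do the following for $r=0,1,\dots$
   - Increase $u_r$ by $4^r$ and put $\delta=\dfrac{\gamma}{4a_j^2}\min\{1,u_r/M\}$.
   - Charge $4^r\ln(1/\delta)$. If the total charge of this sweep exceeds $M$, end the round.
   - Run $\mathrm{Test}(i,j,r,\delta)$. If $i$ beats $j$, deactivate $j$ and move to the next arm.

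A union bound over rounds would ordinarily make every arm pay an iterated logarithm. The sweep avoids this, because it does not touch an arm until the challengers before it are gone.

**Theorem 6.1.** *Algorithm 2 is a solution in both variants, for every $g$. In the flexible variant with $g=0$, every model with ratio profile $\theta$ satisfies*
$$\mathbb E[T]\lesssim\Big(\frac mk+H\Big)\ln\frac1\gamma+H\cdot\mathrm{Ent}+\frac1{\Delta^2}\ln\ln\frac{e^e}\Delta .$$
*With $g=r_2$, the last term can be omitted. In the rigid variant, these bounds hold with an additional factor $k$.*

Together with Theorem 5.1, this shows that the PL model is least favorable for every profile.

**Corollary 6.2.** *In the flexible variant, for every positive profile $\theta$,*
$$\inf_{\text{solutions}}\bar T(\theta)\;\asymp\;\inf_{\text{solutions}}\ \sup_{\mathbf P\text{ with profile }\theta}\mathbb E_{\mathbf P}[T]\;\asymp\;\mathcal C(\theta).$$

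For unit-variance Gaussian arms with means in $[0,1]$, comparing one sample from each of two arms gives a dueling model whose $\Delta_j$ are of the order of the mean gaps. Theorem 6.1 thus also gives a short new proof of the Gaussian upper bounds in [2, 15].

### 6.2 Query Sets of Size Exactly $k$

For large $k$, the fillers must be chosen with care. Put $\Lambda=\lceil K'\ln(mB)\rceil$ for a sufficiently large universal constant $K'$. A *batch* queries one set repeatedly and records the win counts $w_j$. Arm $i$ *refutes* $j$ in a batch if
$$\sqrt{w_i}-\sqrt{w_j}>2\sqrt{\Lambda+\ln(1/\gamma)}.$$

The next procedure completes a pool $A$ with $|A|<k$ using arms from a reservoir $Z$. The parameter $b$ is a guess for the total ratio of good fillers.

**Algorithm 3: Fill$(A,Z,B,b)$**

Give each $j\in Z\setminus A$ the price $\lambda_j=b/B$. Return the current set if the procedure would exceed $7\Lambda^4B$ queries.

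1. Let $S$ consist of $A$ and the $k-|A|$ cheapest arms of $Z\setminus A$, called *pads*.
2. For the powers of two $\nu\le144\Lambda B$ in increasing order, run a batch of size $\nu$ on $S$.
   - Call a pad *underpriced* if $w_j\ge4\Lambda$ and $w_j\ge18\lambda_j\max_{i\in S}w_i$.
   - If at least $\nu/\Lambda^3$ pads are underpriced, double their prices and go to step 1.
3. Return $S$.

**Algorithm 4: Elimination with padding**

Go through the powers of two $B\ge m/k$ in increasing order and, for each, through $b=1,2,4,\dots,B$. For each pair, draw a uniformly random set $Z$ of $\min\{m,k+2B\}$ arms, set $A=[m]$, and perform $\Lambda$ stages. As soon as $|A|\le1$, stop and return the arm in $A$ (any arm if $A$ is empty).

A stage with $n=|A|$ proceeds as follows.

- **If $n\ge k$,** use batches of size $q=\lceil\Lambda Bk/n\rceil$.
  1. Run a batch on each of $\lceil\Lambda n/k\rceil$ independent uniform $k$-subsets of $A$.
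  2. Score each arm by the average fraction of the other members it refutes in the batches containing it (zero if there are none). Let $p$ have the highest score.
  3. Run a batch on each of $\lceil(n-1)/(k-1)\rceil$ independent uniform $k$-subsets of $A$ containing $p$. Remove the arms that $p$ refutes there.
- **If $n<k$,** run a batch of size $q=\Lambda B$ on $\mathrm{Fill}(A,Z,B,b)$. Remove all refuted arms from $A$.

**Theorem 6.3.** *Algorithm 4 is a solution in the rigid variant. With $\mathcal D=\mathcal C(\theta)+\mathrm{Pad}(\theta)$, every model with profile $\theta$ satisfies $\mathbb E[T]\lesssim\mathcal D\ln^6(m\mathcal D)$.*

## 7 Examples

**The value of smaller sets.** Let $m=k$ and $\theta=(1,1-\Delta,\frac12,\dots,\frac12)$ with $\Delta=1/(2\sqrt k)$. Then $\mathcal C\asymp k\ln(1/\gamma)$, whereas $\mathrm{Pad}\asymp k^2\ln(1/\gamma)$. By Theorems 5.1 and 6.1, smaller sets never save more than a factor of order $k$ on a PL instance, and here they save that much. The example also shows that the upper bound quoted in [8, Thm. B.2] cannot hold as stated for the rigid variant.

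**Searching for weak arms can dominate.** Let $k\ge4$ and $m\ge4k$. Take $\Delta^{-2}=m/\sqrt k$, give $k$ arms the ratio $1/k$, and give the other arms $j\ge3$ the ratio $1/\sqrt k$. Then
$$\mathcal C\asymp\frac m{\sqrt k}\ln\frac1\gamma,\qquad\mathrm{Pad}\asymp m+\frac m{\sqrt k}\ln\frac1\gamma .$$
At constant confidence, the search for fillers exceeds all other costs by a factor of order $\sqrt k$. An analysis of the limit $\gamma\to0$ misses this term.

## 8 Conclusion

For query sets of size up to $k$, the ratio profile determines the worst-case cost of finding a GCW up to universal constants, and the PL model attains it. For sets of size exactly $k$, the cost of padding must be added.

Two limitations remain. In the rigid variant with growing $k$, our bounds differ by logarithmic factors. Moreover, a particular model outside the PL family can be easier than its profile suggests, as exploited in [8, 13]. We do not claim optimality on each such model.

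## A Proofs for Section 5

We may assume $\bar T(\theta)<\infty$. We use two known results.

**Change of measure** ([10, Lemma 1 and Eq. (3)]). Suppose an algorithm is correct with probability at least $1-\gamma$ on two models $\mathbf P,\mathbf P'$ with positive probabilities and different GCWs. If $T_S$ counts the queries of $S$, then
$$\sum_S\mathbb E_{\mathbf P}[T_S]\,\mathrm{KL}\big(\mathbf P(\cdot|S),\mathbf P'(\cdot|S)\big)\ge\ln\frac1{2.4\gamma}\gtrsim\ln\frac1\gamma. \tag{3}$$

**Gaussian gap entropy** ([2, Thm. 1.1]). Consider unit-variance Gaussian arms with means in $[0,1]$, a unique best arm and gaps $d_j$. Let $H'_s$ sum $d_j^{-2}$ over $2^{-s-1}<d_j\le2^{-s}$, and put $H'=\sum_sH'_s$. Suppose an algorithm stops almost surely and errs with probability at most $\gamma<0.1$ on all such instances. Then its expected number of samples, averaged over relabelings, is $\gtrsim\sum_sH'_s\ln(H'/H'_s)$.

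*Proof of Theorem 5.1.*

**Part 1: the term $H\ln(1/\gamma)$.** Fix $j\ge2$ and raise $\theta_j$ to $1+\Delta_j$. Put $\rho=(1+\Delta_j)/\theta_j$. For $S\ni j$ and $p=\theta_j/\theta(S)$, the divergence in (3) is
$$\ln(1+p(\rho-1))-p\ln\rho\le p\frac{(\rho-1)^2}{\rho}\le\frac{4p\Delta_j^2}{\theta_j}.$$
Under any PL-solution, the expected number of wins of $j$ is therefore $\gtrsim\theta_j\Delta_j^{-2}\ln(1/\gamma)$. Sum over $j$.

**Part 2: the term $H\cdot\mathrm{Ent}$.** Let $J=\{j:\theta_j\ge1/2\}$. If $J=\{1\}$, then $\mathrm{Ent}=0$, so assume $|J|\ge2$.

Let $\Phi$ be the standard normal distribution function. By continuity, some $c\in(0,1)$ satisfies $\Phi(-c)=\Phi(1-c)/2$. The map $\omega(x)=\Phi(x-c)/\Phi(1-c)$ is a bijection from $[0,1]$ to $[1/2,1]$ with derivative $\asymp1$.

Given $|J|$ Gaussian arms, add artificial arms with the weights $\theta_j$, $j\notin J$. Label all $m$ arms at random and run the PL-solution. To answer a query $S$, pick uniform members of $S$ until one is accepted:

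- a Gaussian arm is accepted if a fresh sample exceeds $c$;
- an artificial arm $j$ is accepted with probability $\theta_j\Phi(1-c)$.

This simulates a PL model in which a Gaussian arm of mean $x$ has weight $\omega(x)$. Its GCW is the best Gaussian arm, so we obtain an algorithm that is correct on all Gaussian instances. Each query uses at most $1/\Phi(-1)<7$ samples in expectation.

Apply the Gaussian bound to the means $\omega^{-1}(\theta_j)$, $j\in J$. This gives $\bar T(\theta)\gtrsim\sum_sH'_s\ln(H'/H'_s)$ with $d_j\asymp\Delta_j$. The numbers
$$q_r=\tfrac12\mathbf 1_{\{r=0\}}+\tfrac16\sum_s2^{-|r-s|}H'_s/H'$$
sum to at most one. Arms outside $J$ have level $0$, and the two levels of an arm in $J\setminus\{1\}$ differ by $O(1)$. Gibbs' inequality and Part 1 now give
$$H\cdot\mathrm{Ent}\le\sum_rH_r\ln\frac1{q_r}\lesssim H+\sum_sH'_s\ln\frac{H'}{H'_s}\lesssim\bar T(\theta).$$

**Part 3: the term $(m/k)\ln(1/\gamma)$.** Consider a solution. For $j\ge2$, replace $\mathbf P(\cdot|S)$ by $\frac13\mathbf P(\cdot|S)+\frac23\mathbf 1_{\{\cdot=j\}}$ in all sets containing $j$. Then $j$ is a strict GCW, and each divergence is at most $\ln3$. By (3), arm $j$ occurs in $\gtrsim\ln(1/\gamma)$ queries in expectation. Summing over $j$ gives $k\bar T(\theta)\gtrsim(m-1)\ln(1/\gamma)$. ∎

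*Proof of Theorem 5.2.* Consider a PL-solution and assign the weights to the labels uniformly at random. Put $N=\lceil20\bar T(\theta)\rceil$ and $\tau=\Delta^{-2}\ln(1/\gamma)$.

We embed the run in continuous time. Each label has an independent unit-rate Poisson process. Its *exposure* is the time it has spent in the queried set. A query ends when weight times exposure reaches the next point of some label's process, and that label wins. This reproduces the PL model.

Stop at termination or after $N$ queries. Let $R_u$ be the event that the process is still running at time $u$, and let $S_u$ be the current set.

**Claim 1:** $\mathbb P(R_u)\ge1/2$ for $u\le\tau/100$.

Fix the labeling. Let $E$ be the event that the algorithm returns the GCW by time $\tau/100$. If $\theta_2$ is raised to $1+\Delta$, then $E$ has probability at most $\gamma$. Over exposure $\tau/100$, the divergence between the two win processes of arm $2$ is at most $4\Delta^2\tau/100$. Data processing gives
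$$\mathbb P(E)\ln(1/\gamma)-\ln2\le0.04\ln(1/\gamma),$$
so $\mathbb P(E)\le0.35$. An error has probability at most $0.1$, and $T\ge N$ has probability at most $0.05$. This proves the claim.

Let $\ell=\min\{4N,m-k\}$. Fix $x\in(0,1)$ and $u\le\tau/100$. Call weights at most $x$ *light* and the others *heavy*, and let $n_-$ and $n_+$ be their numbers. Let $Y$ count the heavy arms in $S_u$, and put $y=\mathbb E[Y\mathbf 1_{R_u}]$.

**Claim 2:** $y\ge\frac14\big(k-(k+\ell)F(x)\big)_+$.

If $\ell=m-k$, this follows from $Y\ge k-n_-$ and Claim 1. Otherwise $\ell=4N\le m$.

Fix labels $a\ne b$. Suppose that $R_u$ holds, that $a\in S_u$ is light, and that $b$ is heavy and has not won by time $u$. Exchange the two weights, keeping the Poisson processes and the algorithm's randomness. This operation preserves the probability measure.

Up to time $u$, the new run agrees with the old one until $a$ first wins in it, because $b$ has become lighter and $a$ heavier. So in the new run $a$ is heavy and $b$ is light. Moreover, either $a$ has won, or $R_u$ holds with $a\in S_u$. At most $N$ labels ever win, so summing over $a$ and $b$ gives
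$$\big(k\,\mathbb P(R_u)-y\big)(n_+-N)\le n_-(N+y).$$
It follows that
$$my\ge \tfrac12k(n_+-N)-n_-N,$$
which is trivially true when $n_+<N$.

If $n_-\ge m/2$, use $kN\le2n_-N$. Otherwise use $n_+-N\ge n_+/2$. In both cases $my\ge\frac14(kn_+-4Nn_-)_+$, which is the claim.

Integrating Claim 2 over $x$ gives $\mathbb E[\theta(S_u)\mathbf 1_{R_u}]\ge(W(\ell)-1)/4$. Queries are completed at rate $\theta(S_u)$, so
$$\bar T(\theta)\ge\tau(W(\ell)-1)/400.$$
Finally, $\ell\lesssim\bar T(\theta)+1$, and $\tau\lesssim\mathcal C(\theta)$ because $\Delta^{-2}\le\max\{4,2H\}$. Hence $\mathrm{Pad}(\theta)\lesssim\bar T(\theta)+\mathcal C(\theta)$, and Theorem 5.1 completes the proof. ∎

## B Proof of Theorem 6.1

In the lemmas of this section, implicit constants do not depend on $K$.

The function $z$ is concave, nondecreasing and subadditive, with $z(c)\ge c$. It also satisfies
$$z(\lambda c)\le\lambda z(c)\quad(\lambda\ge1),\qquad z(\lambda c)\le2\sqrt\lambda\,z(c)\quad(\lambda\le1). \tag{4}$$
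Let $n_s$ be the number of arms of level $s$. For $s\ge1$ we have $n_s4^s\le2H_s$.

**Lemma B.1.** *Let $B\ge H(1+\mathrm{Ent})$. Suppose nonnegative numbers satisfy $x_0\le B$, $x_s\le2H_s$ for $s\ge1$, and $y_r\le\sum_s4^{-|r-s|}x_s$. Then $\sum_rz(y_r)\lesssim B\ln(e+K)$.*

*Proof.* Subadditivity and (4) give
$$\sum_rz(y_r)\le6\sum_sz(x_s)\le6z(B)+12\sum_sz(H_s).$$
Since $e+M/H_s\le(H/H_s)(e+M/H)$, we have
$$\sum_sz(H_s)\le z(H)+H\cdot\mathrm{Ent}\le2z(B)=2B\ln(e+K).$$
∎

**Lemma B.2.** *Search$(B)$ uses $B$ queries and $O(M)$ duels. If $B\ge5\mathcal C(\theta)$, it returns arm $1$ with probability at least $0.97$.*

*Proof.* An executed attempt uses $O(z(c))$ duels, which gives the cost.

By (1) and Jensen's inequality, arm $1$ wins a uniformly random $k$-set with probability at least $1/(m/k+H)$. It therefore enters $A$ with probability at least $0.99$. The values $c$ of the executed attempts sum to at most $M$. By Lemma 4.1, arm $1$ is later removed with probability at most $0.001$.

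It remains to bound the probability of aborting while $1\in A$. Each stage at least halves $|A|-1$. So for each $s$, at most one stage has $2^s\le|A|-1<2^{s+1}$. Put $\rho_s=r_{2+\lfloor2^s/10\rfloor}$. In that stage, at least $90\%$ of $A\setminus\{1\}$ have level at most $\rho_s$.

Consider an executed attempt with $r\ge\rho_s$ and $1\in A$. By (2) and Lemma 4.1, arm $1$ has mean reward above $0.89$. With probability at least $0.99$, the pivot has mean reward above $0.84$. Lemma 4.1 then implies $\mu(p,j)\ge2^{-r-5}$ for at least $83\%$ of the other arms $j$. Each of them escapes being beaten with probability at most $0.001$. By Markov's inequality, the attempt succeeds with probability at least $0.98$.

Level $\rho_s+a$ is thus reached with probability at most $0.02^a$. By (4), the expected charge while $1\in A$, including that of an aborted attempt, is
$$\lesssim\sum_{s:\,2^s\le\min\{B,m-1\}}z(2^s4^{\rho_s}).$$

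Put $y_0=B$ and $y_r=4^r\sum_{v\ge r}n_v$ for $r\ge1$. If $\rho_s=r$, then $2^s4^r\le10y_r$. By (4), the terms with $\rho_s=r$ sum to $O(z(y_r))$. Lemma B.1 bounds the total by $O(B\ln(e+K))$. For large $K$ this is at most $M/100$, and Markov's inequality finishes the proof. ∎

**Lemma B.3.** *Algorithm 2 deactivates arm $1$ with probability at most $\gamma$.*

*Proof.* During the screening of the block of arm $1$, let $v$ be the champion count. The process $(4/3)^v(2/3)^{w_1}$ is a supermartingale for any sequence of champions. Indeed, another champion is no more likely to win than arm $1$, and a win of arm $1$ as champion multiplies the process by $8/9$. Deactivation requires the process to reach
$$(4/3)^L(2/3)^{L/4}\ge e^{L/6}\ge2/\gamma.$$
By Ville's inequality, this has probability at most $\gamma/2$.

Whenever a sweep executes a test, $\sum_ru_r$ is at most the total charge, hence at most $M$. The error levels of the tests against arm $1$ in one sweep therefore sum to at most $\gamma/(4a_1^2)$. Over all sweeps they sum to at most $\sum_{a\ge1}\gamma/(4a^2)<\gamma/2$. Each level is fixed before its test, so Lemma 4.1 and (2) complete the proof. ∎

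**Lemma B.4.** *Suppose the sweep of round $t$ starts with champion $1$, and $B\ge\max\{\mathcal C(\theta),4^{r_2}\ln t\}$. Given any history, the algorithm stops in this sweep with probability at least $0.99$.*

*Proof.* Two facts hold for every history.

1. Each arm that survived screening won more than $L/4$ of the at most $2B$ screening queries. So at most $8B/L\le B$ arms are active.
2. An arm taken up by a sweep has one of the two smallest active labels, and this stays true while it is active. So all but two challengers are tested with $a_j=1$, and those two have $a_j\le t$.

Consider the sweep without its stopping rules. Let $V_r$ count the challengers that reach level $r$, and let $x_s$ be $4^s$ times the number of challengers of level $s$. Since $\delta\le1/40$, challenger $j$ reaches level $r_j+a$ with probability at most $40^{-a}$. Thus
$$\mathbb E[4^rV_r]\le\sum_s4^{-|r-s|}x_s,\qquad x_0\le8B/L,\qquad x_s\le2H_s\quad(s\ge1).$$

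A test is charged
$$4^r\big[\ln(4/\gamma)+2\ln a_j+\ln_+(M/u_r)\big],$$
where $\ln_+=\max\{\ln,0\}$. We bound the expected sum of each part.

- The first part contributes $\lesssim(B/L+H)\ln(4/\gamma)\lesssim B$.
- By the second fact, the second part contributes $\lesssim4^{r_2}\ln t\le B$.
- The $v$-th challenger to reach level $r$ has $u_r=v4^r$. Using $V!\ge(V/e)^V$,
$$\sum_{v\le V_r}4^r\ln_+\frac M{v4^r}\le4^rV_r\Big(1+\ln_+\frac M{4^rV_r}\Big)\le2z(4^rV_r).$$
By Jensen's inequality and Lemma B.1, the third part contributes $\lesssim B\ln(e+K)$.

For large $K$, the expected total is at most $M/100$. Apply Markov's inequality. ∎

*Proof of Theorem 6.1.* The error bound is Lemma B.3. Each round uses $O(B)$ queries and duels.

With champion $1$, at most two blocks need extra arms. By (1), finishing all blocks takes at most
$$L\big(\lceil m/(k-1)\rceil+3H\big)\lesssim\mathcal C(\theta)$$
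queries in expectation.

Put $D=(r_2-g)_+$. The condition $B\ge2\cdot4^{r_2}\ln(2+D)$ implies $B\ge4^{r_2}\ln t$. For $t\le4D$, this follows from $4D\le(2+D)^2$. For $t>4D$, it follows from $B\ge4^{r_2}2^{t/2}$.

Let $B^*$ be a sufficiently large constant multiple of $\mathcal C(\theta)+4^{r_2}\ln(2+D)$. By Lemmas B.2 and B.4 and Markov's inequality, a round with $B\ge B^*$ stops the algorithm with conditional probability at least $0.9$. This holds even if arm $1$ is inactive.

Budgets double, so the algorithm stops almost surely and uses $O(4^g+B^*)$ queries and duels in expectation. Since $4^{r_2}\le\Delta^{-2}\lesssim\mathcal C(\theta)$, the choices $g=0$ and $g=r_2$ give the stated bounds. ∎

## C Proof of Theorem 6.3

Okamoto's inequality [12] states that a binomial count $w$ with mean $\nu p$ satisfies
$$\mathbb P\big(|\sqrt w-\sqrt{\nu p}|>x\big)\le2e^{-x^2}.$$
Call a batch *regular* if this deviation is at most $\sqrt\Lambda$ for all its arms. A batch is irregular with probability at most $2ke^{-\Lambda}$. It refutes arm $1$ with probability at most $2k\gamma e^{-\Lambda}$.

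One value of $B$ uses $O(\Lambda^6B)$ queries, and hence at most that many batches. For large $K'$, union bounds give two conclusions:

- Arm $1$ is ever refuted with probability at most $\gamma$. This proves the error bound.
- For each $B$, with probability at least $0.99$, all batches are regular and none refutes arm $1$.

Let $G$ consist of $k$ arms of $Z$ with the smallest ratios.

**Lemma C.1.** *If $\ell\le\min\{B,m-k\}$, then $\mathbb E[\theta(G)]\le2W(\ell)$.*

*Proof.* We have $\theta(G)=\int_0^1(Y_x)_+dx$, where $Y_x=k-|\{j\in Z:\theta_j\le x\}|$. Put $F=F(x)$ and $y=k-(k+\ell)F$. If $Z=[m]$, then $Y_x\le y$.

Otherwise put $d=y_++BF$. Then $\mathbb E[Y_x]\le y-BF\le2y_+-d$. The hypergeometric variance is at most
$$(k+2B)F(1-F)\le k(1-F)+2BF\le y+3BF\le3d.$$
The inequality $(X-d)_+\le X^2/(4d)$ now gives $\mathbb E[(Y_x)_+]\le2y_++1$. If $d=0$, the variance vanishes and the same bound holds. Integrate over $x$. ∎

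**Lemma C.2.** *Suppose $1\in A$, $\theta(G)\le b$, and all batches are regular. Then Fill returns a set $S$ with $1/\mathbf P(1|S)\le2\theta(A)+434b$.*

*Proof.* Write $p_j=\mathbf P(j|S)$ and $w^*=\max_iw_i$. For an underpriced pad, regularity gives $\nu p_j\ge w_j/4$ and $\nu p_1\le9w^*/4$. Hence $\theta_j\ge p_j/p_1\ge2\lambda_j$. It follows that $\lambda_j\le\max\{\theta_j,b/B\}$ at all times.

Only arms with $\theta_j\ge2b/B$ have their price doubled. There are at most $B/2$ of them in $G$ and at most $2B$ in $Z\setminus G$. Each is doubled at most $\Lambda$ times. A pass ending in a restart costs at most $2\Lambda^3$ queries per doubling. The total is at most $6\Lambda^4B+288\Lambda B$, so the query limit is not reached.

Conversely, suppose a pad has $\nu p_j\ge9\Lambda$ and $p_j\ge72\lambda_jp_1$. Then $w_j\ge4\nu p_j/9$ and $w^*\le16\nu p_1/9$, so it is underpriced.

Consider the returned set. The arms in $A\cup G$ have total winning probability at most $p_1(\theta(A)+b)$. At most $2B$ pads lie outside $G$, and at least as many arms of $G\setminus A$ were not selected. Since the cheapest arms were chosen, these pads have total price at most $\theta(G)+2b\le3b$. They fall into three classes.

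- Those with $p_j<1/(8B)$ have total probability at most $1/4$.
- Those with $p_j<72\lambda_jp_1$ have total probability at most $216bp_1$.
- Each remaining pad has $9\Lambda\le\nu p_j<18\Lambda$ for one of the at most $\Lambda$ batch sizes $\nu$, and was underpriced in that batch. Fewer than $\nu/\Lambda^3$ pads belong to each $\nu$. Their total probability is at most $18/\Lambda\le1/4$.

Adding up gives $1/2\le p_1(\theta(A)+217b)$. ∎

*Proof of Theorem 6.3.* Let $\ell$ attain $\mathrm{Pad}(\theta)$, and let $B$ exceed a sufficiently large constant multiple of $\mathcal D$. Consider a guess $b\in[40W(\ell),80W(\ell)]$. By Lemma C.1, $\theta(G)\le b$ with probability at least $0.95$. Condition on this.

Consider a stage with $1\in A$ and $n\ge2$. Let $d$ be a median of the gaps $\Delta_j$ in $A\setminus\{1\}$, and call $j$ *easy* if $\Delta_j\ge d$. Then
$$\big(n/k+\theta(A)\big)/d^2\lesssim m/k+H. \tag{5}$$
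For $d\ge1/2$, this follows from $\theta(A)\le1+H$. For $d<1/2$, it follows from $H\ge(n-1)/(4d^2)$.

Since $1-\sqrt{\theta_j}\ge\Delta_j/2$, arm $1$ refutes all easy arms in a regular batch of size $q$ whenever
$$q\,\mathbf P(1|S)\,d^2>64\Lambda\ln(1/\gamma). \tag{6}$$

**Case $n<k$.** Lemma C.2, (5) and $b\Delta^{-2}\ln(1/\gamma)\le80\,\mathrm{Pad}(\theta)$ imply (6). With regular batches, at least half of $A\setminus\{1\}$ is removed.

**Case $n\ge k$.** By Markov's inequality, a uniform $k$-subset of $A$ containing arm $1$ satisfies
$$\theta(S)\le10\,\frac kn\Big(\frac nk+\theta(A)\Big)$$
with probability at least $0.9$. In that event, (1) and (5) imply (6). The expected fraction refuted by arm $1$ is therefore at least $0.5-0.1-0.01=0.39$.

By the Chernoff and Hoeffding bounds, with probability at least $0.99$ every arm occurs in at least $\Lambda/2$ scoring batches and has a score within $0.04$ of its expected refuted fraction. The pivot's expected refuted fraction is then at least $0.3$.

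Let $\pi_j$ be the probability that $p$ refutes $j$ in a random set, given that the set contains both. Then $\sum_j\pi_j\ge0.3(n-1)$. Arm $j$ is removed with probability at least $1-e^{-\pi_j}\ge\pi_j/2$. The stage thus removes at least $0.1(n-1)$ arms in expectation.

**Conclusion.** Track the quantity $|A|-1$, setting it to zero once a batch is irregular or arm $1$ is refuted. In both cases, each stage multiplies its conditional expectation by at most $0.9$. After $\Lambda$ stages, it is positive with probability at most $m\cdot0.9^\Lambda\le0.01$.

Each sufficiently large budget therefore stops the algorithm with probability at least $0.9$. This gives almost sure termination. Summing the costs $O(B\ln^6(mB))$ over the doubling budgets gives $\mathbb E[T]\lesssim\mathcal D\ln^6(m\mathcal D)$. ∎
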